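\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{pf}[1][Proof]{\par\smallskip\noindent\textbf{#1.} }{\hfill$\blacksquare$\par\smallskip}
\newcommand{\FA}{\mathcal{F}^{A}}

\begin{document}

\title{The $\FA$ Quantifier Fuzzification Mechanism: a proof of the limit theorem by reduction to crisp sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
D\'{\i}az-Hermida, Matabuena and Vidal showed that, on large base sets, the
fuzzy quantification model $\FA$ is approximated by evaluating the support
function of the quantifier at average membership grades. Their theorem concerns
quantifiers given by a function of the relative cardinalities of finitely many
Boolean combinations of the arguments, this function being continuous where the
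averages accumulate. We give a proof of a few lines that uses no probability
and computes no moments. The error is convex in each membership grade, and we
compare it with a bound that is concave in each grade. The comparison therefore
needs checking only on crisp sets, where it restates continuity. The argument
also yields an explicit error bound. For proportional quantifiers with a
continuous support function it gives convergence to Zadeh's model, provided, in
the binary case, that intersection is the product and that the sigma-count of
the first argument tends to infinity.
\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{entences} such as ``most old bridges are narrow'' can be given
a degree of truth in many ways; see the survey \cite{Delgado}. Zadeh's model
\cite{Zadeh} adds up membership grades and applies a fuzzy number to the
resulting proportion. The model $\FA$, which belongs to Gl\"ockner's framework
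\cite{Glockner}, takes a weighted mean of the values of the quantifier on all
crisp arguments. The main theorem of D\'{\i}az-Hermida, Matabuena and Vidal
\cite[Proposition~14]{DMV} says that, under a continuity assumption, the two
procedures agree in the limit of large base sets, for quantitative quantifiers
of any arity. The purpose of this paper is to prove that theorem more simply.

The earlier proofs are probabilistic. The unary case was obtained in
\cite[Section~6.1]{DBL} from the central limit theorem. The general proof in
\cite{DMV} forms the joint distribution of the cardinalities of the Boolean
combinations and shows that its marginals are Poisson binomial, with an appendix
based on Gl\"ockner's axioms. It then uses their variances, Chebyshev's
inequality and the continuous mapping theorem. The shortest established route we
know is to adapt Bernstein's proof of the Weierstrass theorem \cite{Bernstein}
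(see \cite[Section~2]{KYZ} and \cite{CP} for recent accounts), which treats the
case of one fuzzy set with equal grades. One must then still write $\FA$ as an
expectation, express each cardinality as a sum of independent indicators,
compute its mean and variance, and turn these into an error estimate. Korovkin's
version \cite{Korovkin} drops the probabilistic language but keeps the moment
computation, since the operator has to be evaluated on quadratic functions.

The proof below has none of these steps. It never evaluates $\FA$ on an argument
that is not crisp, and its only tool is that a convex function on $[0,1]$ is
largest at an endpoint.

The ingredients have precedents. The formula for $\FA$ is Owen's multilinear
extension \cite{Owen}. Expressing continuity by a quadratic majorant is the
device of Korovkin's proof. Chebyshev \cite{Chebyshev} and Hoeffding
\cite{Hoeffding} used affine dependence on each success probability in extremal
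arguments about independent trials. Correcting curvature by terms $t(1-t)$, and
reducing separately convex or concave functions to the vertices of a box, are
standard in global optimization \cite{MaranasFloudas,MeyerFloudas,Hasan}. Our
contribution is to combine these ideas into a proof of the limit theorem.

Sections~\ref{sec:frame} and~\ref{sec:FA} give the definitions and two
properties that can be read off from them. Section~\ref{sec:limit} states and
proves the theorem. Section~\ref{sec:quality}, which that proof does not need,
improves the constant and applies the improvement to binary proportional
quantifiers.

\section{The fuzzy quantification framework}\label{sec:frame}

Let $E$ be a base set with $m\geq1$ elements. A tuple $X=(X_1,\dots,X_n)$ of
fuzzy subsets of $E$ is described by its $nm$ \emph{grades}
$x_{i,e}=\mu_{X_i}(e)\in[0,1]$. It is \emph{crisp} if every grade is $0$ or $1$;
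we write crisp tuples as $Y\in\mathcal{P}(E)^n$. A function of $X$ is affine,
convex or concave \emph{in each grade} if it is so whenever one grade varies
over $[0,1]$ and the others stay fixed.

\begin{definition}
A \emph{semi-fuzzy quantifier} is a map $Q:\mathcal{P}(E)^n\to[0,1]$. A
\emph{quantifier fuzzification mechanism} (QFM) turns each such map into a
$[0,1]$-valued map on $n$-tuples of fuzzy subsets of $E$ \cite{Glockner}.
\end{definition}

A Boolean combination $\Phi$ is specified by a truth table
$T\subseteq\{0,1\}^n$: an element lies in $\Phi(Y)$ when its pattern of
membership in $Y_1,\dots,Y_n$ belongs to $T$. For fuzzy arguments put
\begin{equation}\label{eq:bool}
\mu_{\Phi(X)}(e)=\sum_{l\in T}\ \prod_{i:\,l_i=1}x_{i,e}\prod_{i:\,l_i=0}(1-x_{i,e}).
\end{equation}
This number lies in $[0,1]$, because the sum over all $l\in\{0,1\}^n$ is $1$.
For intersections of arguments and their complements, which are the combinations
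used in \cite{DMV}, the table has one row and \eqref{eq:bool} is the evaluation
by the product t-norm and the negation $1-x$.

Fix Boolean combinations $\Phi_1,\dots,\Phi_K$, and define the vector of
averages $z(X)\in[0,1]^K$ by
\[
z_j(X)=\frac1m\sum_{e\in E}\mu_{\Phi_j(X)}(e).
\]
For crisp $Y$ we have $z_j(Y)=|\Phi_j(Y)|/m$. A given grade affects only one
term of the sum, and that term is affine in the grade with values in $[0,1]$.
Hence:

\smallskip
\noindent\textbf{(P1)} \emph{Each $z_j$ is affine in each grade, with slope of
absolute value at most $1/m$.}

\section{The QFM $\FA$}\label{sec:FA}

\begin{definition}
For a semi-fuzzy quantifier $Q$ on $E$, the model $\FA$ \cite{DBL,DMV} is
\begin{equation}\label{eq:FA}
\FA(Q)(X)=\sum_{Y\in\mathcal{P}(E)^n}Q(Y)\prod_{i=1}^{n}
\Bigl(\prod_{e\in Y_i}x_{i,e}\prod_{e\notin Y_i}(1-x_{i,e})\Bigr).
\end{equation}
\end{definition}

Each grade occurs once in each product. If $X$ is crisp, the product is $1$ for
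$Y=X$ and $0$ for all other $Y$. Hence:

\smallskip
\noindent\textbf{(P2)} \emph{$\FA(Q)$ is affine in each grade and equals $Q$ on
crisp tuples.}

\section{Limit case approximation of the $\FA$ QFM}\label{sec:limit}

The idea is as follows. One grade moves each average by at most $1/m$, so the
squared distance from $z(X)$ to a fixed point has curvature of order $1/m^2$ in
that grade. We offset this by one small concave term per grade. These terms
vanish on crisp sets, and since there are $nm$ of them, their total is of order
$1/m$. Once they are added, we may round the grades to $0$ or $1$ one at a time.

We write $\|\cdot\|$ for the Euclidean norm.

\begin{theorem}\label{thm:main}
Let $q:[0,1]^K\to[0,1]$ be a function, called the support function, and on each
finite nonempty base set let
\[
Q(Y)=q\Bigl(\frac{|\Phi_1(Y)|}{m},\dots,\frac{|\Phi_K(Y)|}{m}\Bigr).
\]

(a) Let $a\in[0,1]^K$ and $\varepsilon,\delta>0$ be such that
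$|q(s)-q(a)|\leq\varepsilon$ for all $s\in[0,1]^K$ with $\|s-a\|<\delta$. Then
every fuzzy tuple $X$ satisfies
\[
\bigl|\FA(Q)(X)-q(a)\bigr|\leq\varepsilon+
\frac{1}{\delta^2}\Bigl(\|z(X)-a\|^2+\frac{nK}{4m}\Bigr).
\]

(b) For each $m$, let $X^m$ be an $n$-tuple of fuzzy sets on a base set of $m$
elements. If $q$ is continuous at every subsequential limit of $z(X^m)$, then
\[
\lim_{m\to\infty}\Bigl(\FA(Q)(X^m)-q\bigl(z(X^m)\bigr)\Bigr)=0.
\]
In particular, if $z(X^m)\to a$ and $q$ is continuous at $a$, then
$\FA(Q)(X^m)\to q(a)$.
\end{theorem}

\smallskip
We first compare the hypothesis with that of \cite{DMV}, where the support
function (there called $q'$) is assumed continuous ``around'' the vector of
averages, a point that moves with $m$. Part (b) covers the reading in which the
averages converge and $q$ is continuous at their limit. It also covers the
reading in which $q$ is continuous on balls of a fixed radius about the points
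$z(X^m)$, which need not converge. Part (a) with $a=z(X^m)$ even allows $q$ to
vary with $m$, provided that for each $\varepsilon$ one $\delta$ serves for all
large $m$. Arbitrarily shrinking neighborhoods would not suffice. For example,
take $n=K=1$, $\Phi_1(Y)=Y$, $q(0)=0$ and $q=1$ on $(0,1]$, with all grades equal
to $1/m$. Then $q=1$ near each $z(X^m)$, but
$\FA(Q)(X^m)=1-(1-1/m)^m$ does not tend to $1$.

\begin{pf}[Proof of Theorem~\ref{thm:main}]
(a) Put $D(X)=\frac{K}{m^2}\sum_{i,e}x_{i,e}(1-x_{i,e})$. Since
$D(X)\leq nK/(4m)$, it suffices to show that
\begin{equation}\label{eq:key}
\bigl|\FA(Q)(X)-q(a)\bigr|\ \leq\ \varepsilon+
\delta^{-2}\bigl(\|z(X)-a\|^2+D(X)\bigr).
\end{equation}
Let one grade $t$ vary. By (P2), the left side is convex in $t$. By (P1),
$\|z(X)-a\|^2$ is a polynomial of degree at most two in $t$, in which $t^2$ has
coefficient at most $K/m^2$. In $D(X)$ that coefficient is $-K/m^2$, so the right
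side is concave in $t$. Thus, if \eqref{eq:key} fails at $X$, it still fails
after $t$ is replaced by one of $0$ and $1$. Treating the grades in turn, we
find that it fails at a crisp tuple $Y$. But there, with $s=z(Y)$, it reads
\[
|q(s)-q(a)|\leq\varepsilon+\delta^{-2}\|s-a\|^2 .
\]
This holds by hypothesis if $\|s-a\|<\delta$, and otherwise because the left
side is at most $1$.

(b) Every subsequence has a further subsequence along which $z(X^m)$ tends to
some $a\in[0,1]^K$. As $q$ is continuous at $a$, along the latter we have
$q(z(X^m))\to q(a)$, while (a) gives
$\limsup|\FA(Q)(X^m)-q(a)|\leq\varepsilon$ for every $\varepsilon>0$. So the
difference tends to $0$ along that subsequence, and hence along the whole
sequence.
\end{pf}

To recover Zadeh's model, let $h:[0,1]\to[0,1]$ be continuous. For the unary
quantifier $Q(Y)=h(|Y|/m)$, part (a) with $a=z(X)$ and the uniform continuity of
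$h$ give
\[
\FA(Q)(X)-h\Bigl(\frac1m\sum_{e\in E}\mu_X(e)\Bigr)\longrightarrow0
\qquad(m\to\infty),
\]
uniformly in $X$. For the binary quantifier
\begin{equation}\label{eq:binary}
Q(Y_1,Y_2)=
\begin{cases}
h\bigl(|Y_1\cap Y_2|/|Y_1|\bigr)&\text{if }Y_1\neq\varnothing,\\
1&\text{if }Y_1=\varnothing,
\end{cases}
\end{equation}
take $\Phi_1=Y_1\cap Y_2$ and $\Phi_2=Y_1\setminus Y_2$, with
$q(s)=h(s_1/(s_1+s_2))$ for $s\neq0$ and $q(0)=1$. Let $N=\sum_e\mu_{X_1}(e)$ be
the sigma-count of $X_1$. Then $z_1(X)+z_2(X)=N/m$, and for $N>0$
\[
q(z(X))=Z(X):=h\Bigl(\frac1N\sum_{e\in E}\mu_{X_1}(e)\mu_{X_2}(e)\Bigr),
\]
which is Zadeh's value with the product as intersection. Since $q$ is continuous
away from the origin, part (b) gives $\FA(Q)(X^m)-Z(X^m)\to0$ whenever $N/m$
stays bounded away from $0$. The next section weakens this condition to
$N\to\infty$.

\section{Quality of the convergence}\label{sec:quality}

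The term $D$ uses only the slope bound in (P1). This costs a factor $n$ in
Theorem~\ref{thm:main}(a), which disappears if the curvature is offset exactly.

\begin{proposition}\label{prop:sharp}
Under the hypotheses of Theorem~\ref{thm:main}(a), inequality \eqref{eq:key}
also holds with $D(X)$ replaced by
\[
V(X)=\frac1{m^2}\sum_{j,e}p_{j,e}(1-p_{j,e})\leq\frac{K}{4m},
\qquad\text{where }p_{j,e}=\mu_{\Phi_j(X)}(e).
\]
\end{proposition}

\begin{pf}
Let $t=x_{i,e}$ vary, and let $\beta_j$ be the slope of $p_{j,e}$ in $t$. The
coefficient of $t^2$ is $m^{-2}\sum_j\beta_j^2$ in $\|z(X)-a\|^2$, and its
negative in $V(X)$. The right side is therefore affine in $t$. Since $V$
vanishes on crisp tuples, the same rounding argument applies.
\end{pf}

Under the probabilistic interpretation of $\FA$, the quantity $V$ is the sum of
the variances computed in \cite{DMV}. The reduction to crisp sets thus also
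reaches the bound that Chebyshev's inequality gives.

\begin{proposition}\label{prop:binary}
Let $h:[0,1]\to[0,1]$, and let $Q$ be given by \eqref{eq:binary}. Let
$\varepsilon>0$ and $0<\eta\leq1/2$ be such that $|h(u)-h(v)|\leq\varepsilon$
whenever $|u-v|<\eta$. If $N>0$, then
\[
\bigl|\FA(Q)(X)-Z(X)\bigr|\leq\varepsilon+\frac{1}{\eta^2N}.
\]
For continuous $h$, the difference therefore tends to $0$ whenever
$N\to\infty$.
\end{proposition}

\begin{pf}
Put $a=z(X)$, $\rho=a_1+a_2=N/m$ and $\delta=\eta\rho$. Let $s\in[0,1]^2$ satisfy
$\|s-a\|<\delta$. Then $s\neq0$, because $\|a\|\geq\rho/2\geq\delta$. With
$r=s_1/(s_1+s_2)$ we have $(1-r)s_1=rs_2$, so
\[
|r\rho-a_1|=\bigl|(1-r)(s_1-a_1)-r(s_2-a_2)\bigr|\leq\|s-a\|<\eta\rho .
\]
Hence $|r-a_1/\rho|<\eta$, and $|q(s)-q(a)|\leq\varepsilon$. Now apply
Proposition~\ref{prop:sharp}, using
$V(X)\leq m^{-2}\sum_e(p_{1,e}+p_{2,e})=N/m^2$.
\end{pf}

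Growth of the base set alone is not enough in the binary case. If
$X_1=\{e_1\}$, $\mu_{X_2}(e_1)=1/2$ and $h(u)=u^2$, then $\FA(Q)(X)=1/2$ and
$Z(X)=1/4$ for every $m$.

\section{Conclusions}

For support functions that are continuous where the averages accumulate, the
limit theorem for $\FA$ follows from two properties visible in the definitions.
The model extends the semi-fuzzy quantifier affinely in each grade, and each
average is affine in each grade with slope at most $1/m$ in absolute value.
These properties reduce the single inequality \eqref{eq:key} to crisp sets,
without reference to the distribution of the cardinalities or to the axioms
that $\FA$ satisfies.

\end{document}
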